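\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nearly Tight Query Complexity in Gradient Mapping for Box-Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Query Complexity of Box-Constrained Quadratic Programs}
\institute{}
\maketitle

\begin{abstract}
We study the number of Hessian--vector products needed to reach a gradient mapping of norm at most $\varepsilon$ in a nonconvex quadratic program over a known box in $\R^D$. If the Hessian has norm at most $L$ and the initial gap is at most $\Delta$, the difference-of-convex algorithm (DCA) uses $O(L\Delta/\varepsilon^2)$ products, while $D$ products recover the whole Hessian. We prove that the better of these two methods is nearly optimal: in the worst case, every randomized algorithm needs $T^{1-o(1)}$ products, where $T=\min\{D,L\Delta/\varepsilon^2\}$. When $D$ is at least of order $(L\Delta/\varepsilon^2)^2\log(L\Delta/\varepsilon^2)$, DCA is optimal up to an absolute constant. In particular, no schedule of curvature shifts or stepsizes, even an adaptive or random one, improves the worst-case order of DCA on these problems. The proofs hide a threshold network in a Gaussian matrix and reuse its coordinates through a counter.
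\end{abstract}

\section{Introduction}
We consider the box-constrained quadratic program
\begin{equation}\label{eq:qp}
\minimize_{x\in\R^D}\ F(x)\coloneqq q(x)+\iota_B(x),\qquad q(x)=\tfrac12\ip{x}{Ax}+\ip{c}{x},
\end{equation}
where $\iota_B$ is the indicator function of a bounded box $B=\prod_i[0,\beta_i]$ and $A$ is symmetric, possibly indefinite, with $\|A\|\le L$. This is a classical application of the difference-of-convex algorithm (DCA) \cite{PDLT}. For the splitting $F=f_1-f_2$ with $f_1=\iota_B+\frac L2\|\cdot\|^2$ and $f_2=\frac L2\|\cdot\|^2-q$, DCA coincides with proximal gradient descent (PGD). Its step and the \emph{gradient mapping} are
\[
x^+=\Pi_B\big(x-\tfrac1L\nabla q(x)\big),\qquad G(x)=L(x-x^+).
\]
Assume $F(0)-\min F\le\Delta$ and let $E\coloneqq L\Delta/\varepsilon^2$. A step from $x\in B$ costs one product with $A$ and lowers $F$ by at least $\|G(x)\|^2/(2L)$. Hence DCA reaches $\|G\|\le\varepsilon$ within $\lceil 2E\rceil$ products. Alternatively, $D$ products reveal $A$. We ask whether any method does substantially better than both.

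Rotaru, Patrinos and Glineur \cite{RPG} give tight rates for DCA in this metric over classes of functions with bounded curvature. They also propose to improve DCA by importing stepsize schedules of gradient descent (GD) as curvature shifts, guided by the observation that the proximal step leaves the worst case unchanged. For objectives as regular as \eqref{eq:qp}, the unconstrained theory suggests a large gain. Without the box, a lower bounded quadratic is convex and $O(\sqrt E)$ products suffice \cite{KF}. A Lipschitz Hessian already lowers the general complexity $\varepsilon^{-2}$ \cite{CDHS} to $\varepsilon^{-7/4}$ \cite{LL}. This order is optimal \cite{Zhou,Zhang}, and GD attains it through adaptive stepsizes alone \cite{HJ}; see also \cite{LZZ}.

With constraints, the closest result to ours is the recent $\Omega(\varepsilon^{-2})$ lower bound of \cite{Barrier}, which holds for a quadratic objective over a known polytope. The exponent $2$ for constrained quadratics is thus not new. For bound constraints, \cite{XW} obtains $\tilde O(\varepsilon^{-7/4})$ under a different, scaled notion of stationarity. When $A$ is given explicitly, computing KKT points of \eqref{eq:qp} to high accuracy is CLS-complete \cite{FGHS}. Matrix--vector lower bounds that are linear in the dimension are known for ill-conditioned linear regression \cite{BHSW}.

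\smallskip
\noindent\textit{Contributions.}
Theorem~\ref{thm:main} determines the complexity of \eqref{eq:qp} jointly in dimension and accuracy, up to a factor $\min\{D,E\}^{o(1)}$, and up to a constant when $D\ge E^2\log E$. It covers all randomized algorithms, with exact arithmetic and unlimited computation. To our knowledge, no such characterization was available. It shows that the $\varepsilon^{-2}$ barrier, up to lower-order factors, is already present for boxes of dimension $E^{1+o(1)}$. The exponent $1$ is the smallest possible. Corollary~\ref{cor:dca} translates the result to the curvature parameters and shifting schedules of \cite{RPG}.

We borrow several ideas. Chains that are discovered one link per query are standard in oracle lower bounds \cite{CDHS}. Planting vectors in a Gaussian matrix and controlling their overlap with adaptive queries comes from \cite{SER}. Storing many sparse patterns in one matrix is the principle of associative memories \cite{WBL,Hop}. Our counter keeps checkpoints at several scales, in the spirit of Bennett's pebbling strategy \cite{Ben}.

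\smallskip
\noindent\textit{Oracle model and notation.}
An algorithm is given $L,\Delta,\varepsilon,c$ and $B$. It adaptively chooses $N$ vectors $z\in\R^D$, receives $Az$ for each, and outputs $x\in\R^D$. Its choices are arbitrary measurable functions of this information and of its random coins. A value, a gradient or a Hessian--vector product of $q$ costs one query, and any computation involving only $B$ is free.

Let $\cN(D,E)$ be the least $N$ for which some algorithm achieves $\|G(x)\|\le\varepsilon$ with probability at least $\frac12$ on every instance with $\|A\|\le L$ and $F(0)-\min F\le\Delta$. By rescaling $x$ and $q$, it depends on $(L,\Delta,\varepsilon)$ only through $E$. It is nondecreasing in $E$, and also in $D$, since unused variables can be added. With $N_B$ the normal cone, $(LI-A)(x-x^+)\in\nabla q(x^+)+N_B(x^+)$, and therefore
\begin{equation}\label{eq:res}
\dist\big(0,\nabla q(x^+)+N_B(x^+)\big)\le2\|G(x)\|.
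\end{equation}
Norms are Euclidean or spectral, and $[z]_+\coloneqq\max\{0,z\}$.

\section{Query complexity bounds}\label{sec:bounds}
\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, whenever $T\coloneqq\min\{D,E\}\ge K$,
\begin{equation}\label{eq:main}
T\exp\big(-K\sqrt{\log T\,\log\log T}\,\big)\ \le\ \cN(D,E)\ \le\ \min\{D,\lceil2E\rceil\}.
\end{equation}
If in addition $D\ge E^2\log E$, then $\cN(D,E)\ge E/K$.
\end{theorem}

The upper bound was shown above. The lower bounds rest on a general reduction, Proposition~\ref{prop:reduction}, from a network of threshold units to a quadratic program. We apply it to a path in Section~\ref{sec:path} and to a counter in Section~\ref{sec:counter}.

The difficulty is that dense random queries probe all couplings of a quadratic at once. We therefore represent each unit by a random sparse pattern and mask the couplings by much larger Gaussian matrices. Approximate stationary points turn out to be nearly sparse, and on such vectors the masks have almost no effect.

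\subsection{Threshold networks}
For $\gamma\in(0,\frac1{32}]$ we set
\begin{equation}\label{eq:par}
M\coloneqq10/\gamma,\qquad \eta\coloneqq M^{-8},\qquad \delta\coloneqq\eta^8 .
\end{equation}

\begin{definition}[Network]\label{def:net}
A $\gamma$-network consists of the following data.
\begin{itemize}
\item A finite set $V$ of at least two \emph{nodes}, partitioned into \emph{registers} $R$, and inputs $b_v\ge0$. We write $b_R=(b_v)_{v\in R}$.
\item \emph{Links} $e=\{R,R'\}$ between distinct registers, at most $1/\gamma$ per register. Each link has a weight $w_e>0$ and a partial matching between $R$ and $R'$. Matched nodes are \emph{neighbors}, written $v\sim v'$ or $vv'\in e$, and $w_{vv'}\coloneqq w_e$.
\item \emph{Selectors} $y\in[0,1]^J$, affine thresholds $\theta_R(y)$ and a quadratic function $\psi(y)$.
\item \emph{Scales} $s_R\ge1$ and $s_j\ge1$, $j\in J$, such that on $[0,1]^J$
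\begin{gather*}
\|b_R\|+\sum_{e\ni R}w_e\le s_R,\qquad \gamma s_R\le\theta_R\le s_R,\\
|\partial_j\psi|+\sum_{j'}|\partial_j\partial_{j'}\psi|+\sum_R|\partial_j\theta_R|\le s_j .
\end{gather*}
\end{itemize}
We denote by $S$ the sum of all scales. The \emph{depth} of a node is its distance in the neighbor graph to $\{v:b_v>0\}$, assumed finite.
\end{definition}

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium consists of \emph{activities} $\tau_v\in[0,1]$, \emph{masses} $m_R\in[0,M]$ and $y\in[0,1]^J$ such that, with
\[
f_v\coloneqq b_v+\sum_{v'\sim v}w_{vv'}\tau_{v'},\qquad g_j\coloneqq\partial_j\psi(y)+\sum_Rm_R\,\partial_j\theta_R,
\]
the following hold for all $R$ and $j$:
\begin{itemize}
\item[(a)] $0\le m_R-\sum_{v\in R}\tau_v\le\gamma$;
\item[(b)] the nodes $v\in R$ with $f_v\le\theta_R(y)-\gamma s_R$ have total activity at most $\gamma$;
\item[(c)] every $v\in R$ with $f_v\ge\theta_R(y)+\gamma s_R(1+m_R)$ has $\tau_v\ge1-\gamma$;
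\item[(d)] $g_j\le\delta s_j$ if $y_j>0$, and $g_j\ge-\delta s_j$ if $y_j<1$.
\end{itemize}
\end{definition}

\begin{proposition}[Reduction]\label{prop:reduction}
There is an absolute constant $K_0$ with the following property. Suppose that a $\gamma$-network with $n_{\rm reg}$ registers has a node of depth at least $N+2$ whose activity is at least $\frac12$ in every equilibrium. Then $\cN(D_0,E_0)>N$, where
\[
d\coloneqq\lceil K_0\delta^{-5}|V|\log|V|\rceil,\qquad D_0\coloneqq n_{\rm reg}\,d+|J|,\qquad E_0\coloneqq20S\delta^{-5}.
\]
\end{proposition}

The instance behind the reduction is random. Let $k\coloneqq\delta(1-\delta)d$. Each node gets a \emph{pattern} $u_v\in\R^d$, whose entries equal $1-\delta$ with probability $\delta$ and $-\delta$ otherwise. Each link gets an orientation and a $d\times d$ matrix $W_e$ of standard Gaussians. All these entries are independent. Let $U_R$ have the columns $u_v$, $v\in R$. Each register gets a variable $p_R\in[0,1]^d$, and we write
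\[
m(p)\coloneqq\ip{\one}{p}/k,\qquad m_R\coloneqq m(p_R),\qquad t_R=(t_v)_{v\in R}\coloneqq U_R^\top p_R/k .
\]
The objective is
\begin{equation}\label{eq:inst}
\begin{aligned}
q={}&\psi(y)-\psi(0)+\sum_R\Big(\theta_R(y)m_R+\frac{\gamma s_R}{2}m_R^2-\ip{b_R}{t_R}\Big)\\
&-\sum_{e=\{R,R'\}}w_e\Big(\sum_{vv'\in e}t_vt_{v'}+\frac{\ip{p_R}{W_ep_{R'}}}{\gamma k\sqrt d}\Big),
\end{aligned}
\end{equation}
viewed as a function of $x_R\coloneqq\sqrt{s_R/k}\,p_R$ and $x_j\coloneqq\sqrt{s_j}\,y_j$. These variables range over a deterministic box $B\subset\R^{D_0}$. The linear term $c$ involves only patterns of depth $0$.

\subsection{Lemmas to prove the reduction}
\begin{lemma}[Typical instances]\label{lem:typ}
If $K_0$ is large enough, then with probability at least $0.9$ all registers and links satisfy
\begin{align}
&\|U_R\|\le2\sqrt k,\qquad\|W_e\|\le3\sqrt d;\label{eq:P1}\\
&|\ip{z}{W_ep}|\le\eta\gamma k\sqrt d\,\max\{1,m(z),m(p)\}^2\qquad\forall z,p\in[0,1]^d;\label{eq:P2}\\
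&\Big|\frac1k\sum_{i=1}^d[(U_Rf)_i-\theta]_+-\sum_{v\in R}[f_v-\theta]_+\Big|\le\eta\qquad\forall\,\|f\|\le1,\ \theta\in[\eta,1].\label{eq:P3}
\end{align}
\end{lemma}
\begin{proof}
There are at most $|V|$ registers and $|V|^2$ links. We bound the failure probabilities for one of each; for large $K_0$, a union bound then gives the claim.

\emph{Inequalities \eqref{eq:P1}.} A $d\times n$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $\kappa$ has norm at most $\sqrt d+O(\kappa^2)(\sqrt n+r)$, except with probability $2\exp(-r^2)$ \cite[Theorem 4.6.1]{Ver}. Apply this to $\sqrt{d/k}\,U_R$, with $\kappa^2=O(1/\delta)$ and $r=10\sqrt{|V|}$. The standard bound on $\|W_e\|$ fails with probability at most $\exp(-d/2)$.

\emph{Inequality \eqref{eq:P2}.} Fix an integer $\nu\in[k,d]$. There are at most $(\mathrm ed/\nu)^{2\nu}$ pairs of $0$--$1$ vectors $z,p$ with at most $\nu$ ones each. For each pair, $\ip z{W_ep}$ is a centered Gaussian of variance at most $\nu^2$. Except with probability $2\exp(-\nu)$, all pairs therefore satisfy
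\[
|\ip z{W_ep}|\le\nu\sqrt{6\nu\log(\mathrm ed/\nu)}\le\sqrt{12}\,\nu\sqrt d\,(\nu/d)^{1/4},
\]
where we used $1+\log r\le2\sqrt r$. Summed over $\nu$, the failure probability is at most $4\exp(-k)$. By convexity, the bound extends to all $z,p\in[0,1]^d$ with coordinate sums at most $\nu$. Let $\mu$ be the maximum in \eqref{eq:P2} and take $\nu=\min\{d,\lceil\mu k\rceil\}\le2\mu k$. The bound is then at most $9\delta^{1/4}\mu^2k\sqrt d$, and $9\delta^{1/4}=9\eta^2\le\eta\gamma$.

\emph{Inequality \eqref{eq:P3}.} Let $X=(U_Rf)_1$, and let $X^v$ be $X$ with the first entry of $u_v$ replaced by $-\delta$. Then $\EE(X^v)^2\le\delta$. Write $[r-\theta]_+=r\chi(r)$, where $\chi$ is $\frac1\theta$-Lipschitz and vanishes on $(-\infty,\theta]$. Conditioning on one entry at a time gives
\[
\frac dk\,\EE[X-\theta]_+-\sum_v[f_v-\theta]_+=\sum_vf_v\,\EE\big[\chi(X^v+f_v)-\chi(X^v)-\chi(f_v)\big].
\]
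If $|f_v|\le\theta/2$, the last bracket is at most $|f_v|/\theta$ in absolute value. It vanishes unless $|X^v|>\theta/2$, which has probability at most $4\delta/\theta^2$. For the other nodes, the bracket is at most $2|X^v|/\theta$ in absolute value, and their $|f_v|$ sum to at most $2/\theta$. The right-hand side is thus bounded in absolute value by $4\delta/\theta^3+4\sqrt\delta/\theta^2\le\eta/2$.

Let $Y$ be the supremum over $(f,\theta)$ of the absolute deviation of the first term in \eqref{eq:P3} from its mean. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} give, with independent random signs $\sigma_i$,
\[
\EE Y\le\frac4k\,\EE\sup_{f,\theta}\Big|\sum_i\sigma_i\big((U_Rf)_i-\theta\big)\Big|\le\frac{4(\sqrt{k|V|}+\sqrt d)}k\le\frac\eta4 .
\]
Changing one row of $U_R$ changes $Y$ by at most $\sqrt{|V|}/k$. By McDiarmid's inequality, $Y>\eta/2$ has probability at most $\exp(-\eta^2k^2/(8d|V|))\le\exp(-\delta^3d/(32|V|))$. \qed
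\end{proof}

\begin{lemma}[Stationary points are equilibria]\label{lem:dec}
Assume \eqref{eq:P1}--\eqref{eq:P3}. Then $\|A\|\le5/\delta$ and $q\ge-S/\delta^2$ on $B$. If $x\in B$ satisfies $\dist(0,\nabla q(x)+N_B(x))\le\delta$, then its masses and selectors form an equilibrium with some activities satisfying $|\tau_v-t_v|\le\gamma$.
\end{lemma}
\begin{proof}
For arbitrary $p_R$ we have $\|t_R\|^2\le4\|p_R\|^2/k$ and $m_R^2\le\frac2\delta\|p_R\|^2/k$. The range of $\theta_R$ gives $\sum_j|\partial_j\theta_R|\le s_R$. Applying $2|rr'|\le r^2+r'^2$ to each product in \eqref{eq:inst} yields
\[
|\ip x{Ax}|\le\sum_R\Big(4+\frac3\gamma+\frac4\delta\Big)\frac{s_R\|p_R\|^2}k+\sum_js_jy_j^2\le\frac5\delta\|x\|^2 .
\]
On $B$ we have $\|p_R\|^2/k\le2/\delta$, and the terms containing masses are nonnegative. Hence
$q\ge-\sum_js_j-\sqrt{8/\delta}\sum_Rs_R-\frac2\delta(4+\frac3\gamma)\sum_ew_e\ge-S/\delta^2$.

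Now let $x$ be as in the statement, and let $\bar m$ be the maximum of $1$ and all masses. Fix $R$ and define
\[
\phi_v\coloneqq\frac1{s_R}\Big(b_v+\sum_{v'\sim v}w_{vv'}t_{v'}\Big)\quad(v\in R),\qquad\Theta\coloneqq\frac{\theta_R(y)}{s_R}+\gamma m_R .
\]
Since $\|t_{R'}\|^2\le4m_{R'}$ for all $R'$ and links are matchings, $\|\phi\|\le2\sqrt{\bar m}$. For $z\in[0,1]^d$, let $\Lambda(z)\coloneqq-\ip{\nabla_{p_R}q}{z}/s_R$. By \eqref{eq:P2} and the bound on the residual,
\begin{gather}
\big|\Lambda(z)-\tfrac1k\ip{U_R\phi-\Theta\one}{z}\big|\le\eta\max\{\bar m,m(z)\}^2,\label{eq:L1}\\
\Lambda(z)-\Lambda(p_R)\le\delta\sqrt{d/(ks_R)}\le\eta.\label{eq:L2}
\end{gather}

\emph{Masses.} If $m_R=\bar m$, take $z=0$ in \eqref{eq:L2} and $z=p_R$ in \eqref{eq:L1}. This gives $\gamma\bar m^2\le4\bar m+\eta\bar m^2+\eta$. Thus $\bar m\le M$. In every register we then have $\|\phi\|\le2\sqrt M\le M$ and $\gamma\le\Theta\le11$.

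\emph{Activities.} Let $\tau_R$ be the projection of $t_R$ onto $\mathcal T=\{\tau\in[0,1]^R:\sum_v\tau_v\le m_R\}$. For a unit vector $f$, linear programming duality gives $\max_{\mathcal T}\ip f\cdot=\theta m_R+\sum_v[f_v-\theta]_+$ for some $\theta\in[0,1]$. With $\theta'=\max\{\theta,\eta\}$, inequality \eqref{eq:P3} implies
\[
\ip f{t_R}\le\theta'm_R+\frac1k\sum_i[(U_Rf)_i-\theta']_+\le\max_{\mathcal T}\ip f\cdot+\eta M+\eta .
\]
Hence $\|t_R-\tau_R\|\le2\eta M\le\gamma/2$.

\emph{Complementarity.} Let $z$ be the indicator of $\{i:(U_R\phi)_i>\Theta\}$. Then $m(z)\le4\|\phi\|^2/\Theta^2\le M^3$. Using \eqref{eq:L1}, and \eqref{eq:P3} for $(\phi/M,\Theta/M)$, we get
\[
\Lambda(z)\ge\sum_v[\phi_v-\Theta]_+-\eta M-\eta M^6,\qquad\Lambda(p_R)\le\ip\phi{\tau_R}-\Theta m_R+3\eta M^2 .
\]
Substituting in \eqref{eq:L2} and using $2\eta M^6\le\gamma^2/2$ gives
\[
\sum_{v\in R}\Big([\phi_v-\Theta]_+(1-\tau_v)+[\Theta-\phi_v]_+\tau_v\Big)+\Theta\Big(m_R-\sum_{v\in R}\tau_v\Big)\le\frac{\gamma^2}2 .
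\]
All terms are nonnegative and $\Theta\ge\gamma$. Moreover, the quantities $f_v$ of Definition~\ref{def:eq} satisfy $|f_v/s_R-\phi_v|\le\gamma/2$. This proves (a), (b) and (c). Finally, (d) follows from $\partial q/\partial x_j=g_j/\sqrt{s_j}$ and $s_j\ge1$. \qed
\end{proof}

The next lemma shows that each query advances the algorithm by at most one unit of depth.

\begin{lemma}[Deep patterns stay hidden]\label{lem:hide}
Let an algorithm choose vectors $z^1,z^2,\dots$, at most $|V|$ in total, each depending on its coins, on $c$ and on the earlier products with $A$. Let $P_{r,R}$ project onto the span of the $R$-blocks of $z^1,\dots,z^r$. If $K_0$ is large enough, then with probability at least $0.9$,
\begin{equation}\label{eq:hide}
\|P_{r,R}u_v\|^2\le\delta k\qquad\text{for all $r$, all $R$ and all $v\in R$ of depth at least $r$.}
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi_v=\sqrt{d/k}\,u_v$. Its entries have unit variance and absolute value at most $\delta^{-1/2}$. Neighbors differ in depth by at most one. At the first $r\ge1$ where \eqref{eq:hide} fails, some $v\in R$ of depth at least $r$ therefore satisfies
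\begin{equation}\label{eq:first}
\|P_{r,R}\xi_v\|^2>\delta d,\qquad\|P_{r-1,R'}\xi_{v'}\|^2\le\delta d\quad\text{for all }v'\sim v,\ v'\in R'.
\end{equation}
We bound the probability of \eqref{eq:first} for fixed $(r,v)$.

Write $\xi=\xi_v$. Condition on the coins, on all other patterns, and on the matrices of the links that do not match $v$. Since $b_v=0$, this fixes $c$. Each answer is now a known function of one right and one left product with each of the at most $1/\gamma$ matrices
\[
Z_e=W_e+\gamma\,\xi\xi_{v'}^\top/\sqrt d,\qquad vv'\in e,
\]
where $W_e$ is transposed if its orientation requires it. Stop the run when $z^r$ has been chosen, and set $P=P_{r,R}$. If an earlier query would violate the second part of \eqref{eq:first}, stop before answering it and set $P=0$. It suffices to bound the probability that $\|P\xi\|^2>\delta d$.

\emph{Two types of observations.} By Gram--Schmidt, we may take the vectors on each side of each $Z_e$ to be orthonormal. Let $Q_1$ and $Q_2$ project onto the orthogonal complements of the earlier left and right vectors. Given $\xi$ and the past, $Q_1W_eQ_2$ is still a standard Gaussian block. Consequently:
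\begin{itemize}
\item A new product $Z_ez$ is determined by the past and by $Q_1Z_ez$. The latter can be generated from an observation $\alpha\xi+g$, with $g$ a fresh standard Gaussian vector and $\alpha=\gamma\ip{\xi_{v'}}z/\sqrt d$. By the stopping rule, the sum of all $\alpha^2$ is at most $\gamma\delta$.
\item A new product $Z_e^\top z$ can likewise be generated from $\gamma\ip\xi z\xi_{v'}/\sqrt d+g$. Only the component along $\xi_{v'}$ depends on $\xi$. It is a scalar Gaussian of unit variance, with mean at most $a\coloneqq\sqrt d/\delta$ in absolute value. There are at most $r/\gamma$ such scalars.
\end{itemize}

\emph{Vector observations.} Let $X$ be a standard Brownian motion in $\R^d$ with drift $\xi$, on the interval $[0,\gamma\delta]$. By the strong Markov property, the vector observations can be generated as successive increments of $X$ of duration $\alpha^2$, divided by $\alpha$. If $\alpha=0$ we use fresh noise.

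Let $\hat\xi=\EE[\xi\mid X]$. Let $\pi_1$ and $\pi_0$ be the densities of the sufficient statistic $X_i(\gamma\delta)$ given $\xi_i>0$ and $\xi_i<0$. Then
\[
\EE\hat\xi_i^2=\int\frac{\delta(1-\delta)(\pi_1-\pi_0)^2}{\delta\pi_1+(1-\delta)\pi_0}\le\delta\int\frac{(\pi_1-\pi_0)^2}{\pi_0}=\delta\big(\mathrm e^{\gamma/(1-\delta)}-1\big)\le\frac\delta8 .
\]
The $\hat\xi_i^2$ are independent and lie in $[0,1/\delta]$. By Hoeffding's inequality, $\|\hat\xi\|^2>\delta d/4$ has probability at most $\exp(-\delta^4d/32)$.

\emph{Scalar observations.} Each scalar has a conditional density at most $(2\pi)^{-1/2}\exp(-[|\cdot|-a]_+^2/2)$. This envelope has integral at most $1+a$. Consider the reference experiment in which the scalars are drawn independently from the normalized envelope. The probability of any event is at most $(1+a)^{r/\gamma}$ times its reference probability.

In the reference experiment, $P$ and $\xi$ are independent given $X$. Given $X$, the entries of $\zeta=\xi-\hat\xi$ are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1/\delta$. With an independent standard Gaussian vector $g$,
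\[
\EE\exp\big(\tfrac\delta4\|P\zeta\|^2\big)=\EE\exp\big(\sqrt{\delta/2}\,\ip{Pg}\zeta\big)\le\EE\exp\big(\tfrac14\|Pg\|^2\big)\le2^{r/2}.
\]
Markov's inequality now bounds the probability of $\|P\zeta\|^2>\delta d/4$. Since $\|P\xi\|\le\|\hat\xi\|+\|P\zeta\|$, the event \eqref{eq:first} has probability at most
\[
\exp(-\delta^4d/32)+(1+\sqrt d/\delta)^{|V|/\gamma}\,2^{|V|/2}\exp(-\delta^2d/16).
\]
For large $K_0$ this is below $0.1/|V|^2$, and we sum over $(r,v)$. \qed
\end{proof}

\subsection{Proof of the reduction and of the bound in large dimension}\label{sec:path}
\begin{proof}[of Proposition~\ref{prop:reduction}]
Take $L=5/\delta$, $\Delta=S/\delta^2$ and $\varepsilon=\delta/2$, so that $E=E_0$. Suppose that an algorithm with $N$ queries succeeds with probability at least $\frac12$ on every admissible instance. Run it on \eqref{eq:inst}, and append $z^{N+1}=x$ and $z^{N+2}=x^+$, where $x$ is its output.

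By Lemmas~\ref{lem:typ} and~\ref{lem:dec}, with probability at least $0.45$ the instance is typical and the algorithm succeeds. By \eqref{eq:res}, $x^+$ then yields an equilibrium. The distinguished node $v\in R$ has $t_v\ge\frac14$ at $x^+$, while $\|p_R\|^2\le Mk$. Hence
\[
\|P_{N+2,R}u_v\|^2\ge\frac{\ip{u_v}{p_R}^2}{\|p_R\|^2}\ge\frac k{16M}>\delta k .
\]
By Lemma~\ref{lem:hide} this has probability at most $0.1$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, case $D\ge E^2\log E$]
Take a path of $n\ge4$ nodes, each in its own register, with unit weights and no selectors. Set $\gamma=\frac1{32}$, $\theta_R=\frac12$ and $s_R=2$. The first node has input $1$ and the others have input $0$. In an equilibrium, (a) gives $m_R\le1+\gamma$. Since $1-\gamma\ge\frac12+2\gamma(2+\gamma)$, condition (c) shows by induction that every activity is at least $1-\gamma$.

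The last node has depth $n-1$. Thus $\cN(D_0,E_0)>n-3$, with $D_0=O(n^2\log n)$ and $E_0=O(n)$. Choosing $n$ as a small constant multiple of $E$ gives the claim. \qed
\end{proof}

\section{Lower bounds for any dimension}\label{sec:counter}
Every register must have more coordinates than there are queries, so a path needs quadratic dimension. To reach nearly linear dimension, we store a long chain in few registers. A register may then hold a pattern from the wrong part of the chain, which could create an equilibrium that is easy to find. We prevent this with a counter in base $n$, in which a node can stay active only if its leading digits agree with the selectors.

\subsection{The counter network}
Fix integers $h\ge1$ and $n\ge3$, and set
\[
\rho\coloneqq2^{14}h^2n,\qquad\gamma\coloneqq\rho^{-7},\qquad w_j\coloneqq\rho^j,\qquad\omega_j\coloneqq\frac{w_{j-1}}{100h}\ \ge\ \frac{100\,w_j}{\rho^2}.
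\]
A \emph{word} of level $j\in\{1,\dots,h\}$ is a sequence $a=(a_h,\dots,a_j)$ of digits in $\{1,\dots,n\}$. If $j>1$, its \emph{children} are obtained by appending one digit. We list the words in post-order. The \emph{first} word is $(1,\dots,1)$, of level $1$, and the last is $(n)$. Every word $a$ other than the first has the predecessor
\begin{equation}\label{eq:pred}
a^-=\begin{cases}(a_h,\dots,a_j,n)&\text{if }j>1,\\(a_h,\dots,a_{i+1},a_i-1)&\text{if }j=1,\text{ where }i=\min\{i':a_{i'}>1\}.\end{cases}
\end{equation}

\noindent\textit{Nodes and registers.} Each word $a$ of level $j$ has a \emph{latch} node, also denoted $a$, and $h$ \emph{relay} nodes $(a,i)$, $1\le i\le h$. The latch lies in the register indexed by $(j,a_j)$. The relay $(a,i)$ lies in the register indexed by $(j,a_j,i)$ if $i\le j$, and by $(j,a_j,i,a_i)$ if $i>j$. All these registers have level $j$. There are at most $2h^2n^2$ registers.

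\smallskip
\noindent\textit{Links and inputs.} Each relay of $a$ is joined to the latch $a$ with weight $w_j$, and to the latch $a^-$ with weight $\omega_j$. The relays of the first word receive the input $\omega_1$ in place of the second edge. All other inputs are zero. The map $a\mapsto a^-$ is injective, and the latches $a$ and $a^-$ lie in different registers. The edges between any two registers therefore form a matching with a common weight.

\smallskip
\noindent\textit{Selectors and thresholds.} There is a selector $y_{j,l}$ for each level $j$ and digit $l$. For a word $a$ of level $j$, the thresholds are
\begin{align*}
\text{relay }(a,i),\ i\le j:&\quad\tfrac12\omega_j,\\
\text{relay }(a,i),\ i>j:&\quad\tfrac12\omega_j+4w_j(1-y_{i,a_i}),\\
\text{latch }a:&\quad(h-\tfrac12)w_j+\frac{w_j}{100}\Big(y_{j,a_j}+\sum_{l\le a_j}y_{j,l}\Big).
\end{align*}
Each depends only on the register. Finally,
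\[
\psi(y)\coloneqq\sum_{j=1}^h\bigg(\frac{w_j}{100}\sum_ll\,y_{j,l}+\frac{w_j}{2\gamma^3}\Big(\sum_ly_{j,l}-1\Big)^2\bigg).
\]

We assign the scale $s_R=\rho^3w_j$ to registers of level $j$, and $w_j/\gamma^4$ to $y_{j,l}$. A register of level $j$ has fewer than $\rho^2$ links, each of weight at most $w_j$. Its threshold lies in $[\omega_j/2,\rho w_j]$, while $\gamma s_R=w_j/\rho^4$. The sum that the scale of $y_{j,l}$ must dominate is at most $(n+2n/\gamma^3+8h^2n^2)w_j$. Hence this is a $\gamma$-network.

\begin{lemma}[The counter reaches its last word]\label{lem:counter}
In every equilibrium, the latch $(n)$ has activity at least $1-\gamma$.
\end{lemma}
\begin{proof}
Let $m_{j,l}$ be the mass of the latch register $(j,l)$. Differentiation gives
\begin{equation}\label{eq:g}
g_{j,l}=\frac{w_j}{\gamma^3}\Big(\sum_{l'}y_{j,l'}-1\Big)+\frac{w_j}{100}\Big(l+m_{j,l}+\sum_{l'\ge l}m_{j,l'}\Big)-\kappa_{j,l}.
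\end{equation}
Here $\kappa_{j,l}\ge0$ is the sum of $4w_im_R$ over the relay registers $R$ of levels $i<j$ whose threshold contains $y_{j,l}$. The tolerance in (d) is $\delta w_j/\gamma^4\le\gamma w_j$.

\emph{Step 1: the selectors of each level nearly sum to one.} Since all masses are at most $M$, the last two terms of \eqref{eq:g} total at most $\rho^2Mw_j\le w_j/(2\gamma^2)$ in absolute value. If $\sum_ly_{j,l}>1+\gamma$, then (d) fails at a positive selector. If the sum is below $1-\gamma$, then (d) fails at any selector of this level. Thus
\begin{equation}\label{eq:simplex}
\Big|\sum_ly_{j,l}-1\Big|\le\gamma .
\end{equation}

\emph{Step 2: few nodes are active.} Call a word $a$ of level $j$ \emph{open} if $y_{i,a_i}>\frac23$ for all $i>j$. By \eqref{eq:simplex}, each latch register contains at most one open word.

If $a$ is not open, one of its relays has threshold at least $\frac43w_j$ and $f\le w_j+\omega_j$. By (b), this relay has activity at most $\gamma$. The relays of the successor of $a$ contribute at most $h\omega_{j+1}=w_j/100$ to $f_a$. Hence $f_a\le(h-1+\gamma+\frac1{100})w_j$, and (b) applies to the latch $a$. With (a), we obtain
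\begin{equation}\label{eq:mass}
m_{j,l}\le1+2\gamma\ \text{ for all }(j,l),\qquad\tau_a\le m_{j,a_j}\le\tau_a+2\gamma\ \text{ if $a$ is open}.
\end{equation}

If $a$ is not first and neither $a$ nor $a^-$ is open, its relays have $f\le2\gamma w_j$, so (b) applies to them. There are at most $2hn+1\le3hn$ other words. The total mass of all relay registers is therefore at most $3h^2n+4\gamma h^2n^2\le4h^2n$. Consequently,
\begin{equation}\label{eq:small}
0\le\kappa_{j,l}\le16h^2n\,w_{j-1}\le\frac{w_j}{1000},\qquad\gamma s_R(1+m_R)\le\frac{w_j}{\rho^3}\ \text{ at level }j .
\end{equation}

\emph{Step 3: switching on.} Call a word $a$ of level $j$ \emph{selected} if $y_{i,a_i}\ge1-\gamma$ for all $i>j$, and \emph{on} if $\tau_a\ge1-\gamma$. We claim that a selected word $a$ is on whenever it is first, or $a^-$ is on, or $\tau_a\ge\frac1{10}$.

In each case, all its relays have $f\ge(1-\gamma)\omega_j$ and threshold at most $\omega_j/2+4\gamma w_j$. By (c) and \eqref{eq:small}, their activities are at least $1-\gamma$. Then $f_a\ge h(1-\gamma)w_j$, while the threshold of $a$ is at most $(h-0.47)w_j$ by \eqref{eq:simplex}. A second use of (c) proves the claim.

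\emph{Step 4: selection.} Suppose that the $n$ words $(a_h,\dots,a_{j+1},l)$ are selected, and that $l=a_j$ is the least digit for which the word is not on. We claim that $y_{j,a_j}\ge1-\gamma$.

Up to a term that does not depend on $l$, \eqref{eq:g} equals
\[
\frac{w_j}{100}C_l-\kappa_{j,l},\qquad C_l\coloneqq m_{j,l}+\sum_{l'<l}(1-m_{j,l'}).
\]
By Step 3 and \eqref{eq:mass}, $m_{j,l}\ge1-\gamma$ for $l<a_j$, and $m_{j,a_j}\le\frac1{10}+2\gamma$. Every term $1-m_{j,l'}$ is at least $-2\gamma$. Hence $C_{a_j}\le0.2$, while $C_l\ge0.8$ for $l\ne a_j$. By \eqref{eq:small}, $g_{j,l}\ge g_{j,a_j}+w_j/200$ for all $l\ne a_j$.

If $y_{j,a_j}=1$, there is nothing to prove. Otherwise (d) gives $g_{j,a_j}\ge-\gamma w_j$. Then $g_{j,l}>\gamma w_j$, and so $y_{j,l}=0$, for all $l\ne a_j$. The claim follows from \eqref{eq:simplex}.

\emph{Step 5: descent.} All words of level $h$ are selected. Suppose that one of them is not on, and take the least such word. By Step 4, its children are selected. As long as the current word has a child that is not on, move to the least such child and apply Step 4 again.

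We end at a selected word $a$ that is not on. If its level exceeds $1$, all its children are on, including $a^-$. If its level is $1$, then by construction all words $(a_h,\dots,a_{i+1},l)$ with $l<a_i$ are on. By \eqref{eq:pred}, either $a$ is first or $a^-$ is on. In every case Step 3 shows that $a$ is on, a contradiction. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[of the lower bound in \eqref{eq:main}]
The latch of the $r$-th word has depth $2r-1$. The last latch thus has depth at least $2n^h-1\ge n^h+2$. Lemma~\ref{lem:counter} and Proposition~\ref{prop:reduction} give $\cN(D_0,E_0)>n^h$. Moreover,
\[
|V|\le2(h+1)n^h\le\rho^h,\qquad n_{\rm reg},|J|\le\rho^2,\qquad S\le\rho^{h+30},\qquad1/\delta\le\rho^{512}.
\]
Hence $D_0,E_0\le\rho^{h+K_1}$ for an absolute constant $K_1$. For large $T$, choose
\[
h=\Big\lfloor\sqrt{\log T/\log\log T}\Big\rfloor,\qquad n=\Big\lfloor T^{1/(h+K_1)}/(2^{14}h^2)\Big\rfloor\ge3 .
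\]
Then $D_0,E_0\le T$, and monotonicity of $\cN$ gives
\[
\cN(D,E)>n^h\ge T\exp\Big(-\frac{K_1\log T}h-h\log(2^{15}h^2)\Big).
\]
Both terms in the exponent are $O(\sqrt{\log T\log\log T})$. \qed
\end{proof}

\section{Deriving limits for curvature shifting and PGD schedules}
As in \cite{RPG}, let $\mathcal F_{\mu,L}$ denote the functions with curvature in $[\mu,L]$. Consider the splittings
\begin{equation}\label{eq:split}
f_1=\iota_B+\tfrac{\mu_1}2\|\cdot\|^2,\qquad f_2\in\mathcal F_{\mu_2,L_2}\ \text{quadratic},\qquad F(0)-\min F\le\Delta,
\end{equation}
and write $x'$ for the DCA step from $x$ on this splitting.

\begin{corollary}\label{cor:dca}
Let $\mu_1>0$, $\mu_2<\mu_1<L_2$ and $L\coloneqq\min\{\mu_1,\,\mu_1-\mu_2,\,L_2-\mu_1\}$. Consider any randomized method that knows $f_1$, evaluates $(f_2,\nabla f_2)$ at most $N\ge2$ times and outputs $x$. There is an instance \eqref{eq:split} of dimension $O(N^2\log N)$ on which, with probability greater than $\frac12$,
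\[
\|x-x'\|^2>\frac{L\Delta}{K'\mu_1^2N},
\]
where $K'$ is an absolute constant. As $N\to\infty$, the same holds in dimension $N^{1+o(1)}$, with $K'N$ replaced by $N^{1+o(1)}$.
\end{corollary}
\begin{proof}
If $\|A\|\le L$, then $f_2=\frac{\mu_1}2\|\cdot\|^2-q$ belongs to $\mathcal F_{\mu_2,L_2}$. The point $x'$ is the projected gradient step with stepsize $1/\mu_1\le1/L$. The norm of the gradient mapping is nonincreasing in the stepsize \cite[Theorem 10.9]{Beck}, so $\mu_1\|x-x'\|\ge\|G(x)\|$. By Theorem~\ref{thm:main}, $\cN(D,E)>N$ for $E=K'N$ and $D=\lceil E^2\log E\rceil$, and also for suitable $D=E=N^{1+o(1)}$. It remains to take $\varepsilon^2=L\Delta/E$. \qed
\end{proof}

A curvature shift replaces each $f_i$ by $f_i-\frac\lambda2\|\cdot\|^2$, and a shifted iteration still evaluates $\nabla f_2$ once. Corollary~\ref{cor:dca} therefore covers every rule for choosing the shifts, or equivalently the PGD stepsizes. It also covers momentum, quasi-Newton and Newton--CG methods, provided that all products with $A$ are counted. For fixed curvatures as in the corollary, none of them improves on the order $1/N$ uniformly in the dimension.

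In particular, the $\varepsilon^{-7/4}$ guarantees of adaptive GD \cite{HJ,LZZ} have no analogue in gradient mapping over boxes, even if factors polylogarithmic in the dimension are allowed. This does not conflict with the conjecture of \cite{RPG}, which concerns constant stepsizes and entire curvature classes.

\section{Conclusion}
For nonconvex quadratic programs over a box, either running DCA or recovering the Hessian is nearly optimal in the worst-case number of matrix--vector products. Our constants are very large, so the result concerns orders of growth and leaves room for useful constant-factor gains from curvature shifting. Three points are not settled here: the factor $T^{o(1)}$ when $D<E^2\log E$; whether nearly linear dimension also suffices for a cube, since the counter uses unequal side lengths; and the sharp dependence on the ratio between negative and positive curvature.

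\end{document}
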